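\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\wt}{wt}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{Proposition}[thm]{Proposition}
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{Corollary}[thm]{Corollary}
\newtheorem{Assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Stabilization of neural fields via the mean potential: an algebraic criterion, and sharp noise exponents in a model of the visual cortex}
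\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether feedback can suppress unstable activity in an infinite-dimensional neural field, using one scalar measurement and finitely many stimuli, one of them spatially uniform. For any bounded connectivity kernel and an odd analytic sigmoid, we give an algebraic criterion that is sufficient for semiglobal stabilization of the rest state, and necessary when that state is hyperbolic. If the total outgoing synaptic weight has a constant strict sign, the criterion for the mean potential is the same as for full state measurement. We then consider uniform states in a class of orientation sensitive models containing the ring model. Under hyperbolicity and nondegeneracy conditions, the smallest residual activity that any causal controller can guarantee under noise of known size $\nu$ is of order $\nu^{1/(2N+1)}$ at rest and $\nu^{1/(2N)}$ at the other uniform states, where $N\ge1$ is the highest unstable orientation harmonic.
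\end{abstract}

\section{Introduction}

A main reason for estimating cortical activity online is to act on it. In closed-loop brain stimulation, for instance, one wants to remove a pathological pattern with a stimulation that fades as the pattern does \cite{Det,Cha}. The means are usually poor. An electrode returns an average over a large population, and a stimulator has only a few channels, while the usual models of the tissue, the neural fields of \cite{WC,Am}, have infinitely many degrees of freedom.

Annabi, Pomet, Prandi and Sacchelli \cite{APPS} posed the problem of observing a neural field of the primary visual cortex V1 through its mean potential. They treated a three-dimensional reduction, due to \cite{Blu} and related to the ring model \cite{Ben}. They showed that the nonlinearity makes it observable under a persistently turning stimulus, and that this property degenerates on two singular sets: the states with no orientation tuning, and the states with zero mean.

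The focus of this paper is on closing the loop, for the unreduced equation. The goal of control is here in conflict with observation. Suppressing a tuned pattern means converging to the first singular set, and the rest state belongs to both. The excitation must vanish too. Moreover, in the linearized model, full-field gratings do not act on the orientation harmonics above the first.

We prove two results. The first characterizes the bounded kernels for which a hyperbolic rest state can be stabilized, when the sigmoid is odd and analytic and a uniform stimulus is available. The test involves only sums, products and the connectivity operator. The second measures the cost of the singularities of \cite{APPS} in a class of rotation invariant models. Under hyperbolicity and nondegeneracy conditions, it gives the exact power of the noise level at which activity can be held near a uniform state. Its lower bound applies to all causal controllers, with unlimited memory and input amplitude.

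Earlier feedback designs for neural fields rely on richer access to the tissue. The main results of \cite{Cha,BCA} measure and actuate one population at every point and require the other to be dissipative. In \cite{BR}, a state feedback acts through an arbitrary function supported on a thick set, under smallness conditions on the coupling and the nonlinearity. The controllability results of \cite{TC} also use distributed inputs. For finite networks, the output feedback of \cite{APPS2} needs as many inputs and outputs as states. To our knowledge, no criterion was available for a neural field with finitely many channels whose linearization is neither stabilizable nor detectable.

For finite-dimensional systems, stabilization by alternating observation and control goes back to Coron \cite{Cor} and to Shim and Teel \cite{ST}. The separation principle of \cite{And} assumes observability at the target, and \cite{BGSS} treats some unobservable targets. We know of no matching upper and lower bounds on the effect of noise at such a target. Our construction borrows the alternation of \cite{Cor,ST} and several other classical ideas: the return method \cite{CorB}, the symmetrization of Brunovsk\'y and Sussmann \cite{Bru,Sus}, the generation of new directions by a nonlinearity \cite{AS}, signal injection \cite{Com}, zooming \cite{BL} and dither \cite{ZS}.

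Section~\ref{sec:model} sets up the model and the feedback problem, and Section~\ref{sec:results} states the results. After the preliminaries of Section~\ref{sec:prelim}, Section~\ref{sec:controller} reduces the design of a controller to that of short pulses. The criterion is proved in Section~\ref{sec:criterion} and the noise exponents in Section~\ref{sec:accuracy}.

\section{Modelisation}\label{sec:model}

\subsection{General model}

Let $(\Omega,dx)$ be a probability space, such as a cortical domain with normalized area. We work in $X=L^\infty(\Omega)$, with norm $\|\cdot\|$, and write $\langle f,f'\rangle=\int_\Omega ff'\,dx$. With the time constant set to one, the potential $V(t)\in X$ and the measurement $y(t)\in\R$ satisfy
\begin{equation}\label{eq:field}
\dot V=-V+J\sigma(V)+b\cdot u+d,\qquad y=h(V)+\eta ,
\end{equation}
where
\[
Jf(x)=\int_\Omega j(x,x')f(x')\,dx',\qquad b\cdot u=\sum_{i=0}^m u_ib_i,\qquad h(V)=\langle c,V\rangle .
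\]
Here $u(t)\in\R^{m+1}$ is the control, $d(t)\in X$ is a disturbance and $\eta(t)$ is the measurement noise. All signals are (strongly) measurable and locally bounded. The mean potential corresponds to $c=1$. The following holds throughout.

\begin{Assumption}\label{ass}
We have $j\in L^\infty(\Omega\times\Omega)$, $c\in L^1(\Omega)$, $b_0=1$ and $b_1,\dots,b_m\in X$, with $m\ge0$. The sigmoid $\sigma$ is odd and real analytic, $\sigma'$ is positive and bounded, and $\sigma(\pm\infty)=\pm1$.
\end{Assumption}

The \emph{rest state} $V=0$ is an equilibrium for every kernel. If $J1$ is a constant $J_0$, any \emph{uniform state} $V=v^*\in\R$ becomes an equilibrium once $v^*-J_0\sigma(v^*)$ is added to $u_0$. The deviations from it, still denoted by $V,u,y$, satisfy \eqref{eq:field} with $\sigma$ replaced by
\[
g(s)=\sigma(v^*+s)-\sigma(v^*).
\]
Thus the target is always the origin, and the rest state is the case $v^*=0$, $g=\sigma$. We set
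\[
F(V)=-V+Jg(V),\qquad A=DF(0)=-\Id+g'(0)J,\qquad \tilde g(s)=g(s)-g'(0)s .
\]
The map $F$ is smooth and globally Lipschitz on $X$, and its derivatives are bounded on bounded sets. The target is \emph{hyperbolic} if $A$ has no eigenvalue on the imaginary axis. We denote by $E$ the real generalized eigenspace of the eigenvalues of $A$ with nonnegative real part. It has finite dimension (see Section~\ref{sec:prelim}).

\subsection{The hypercolumn model}\label{sec:hyper}

In a hypercolumn of V1, a point $x=(r,\theta)$ consists of a selectivity $r\ge0$ and a preferred orientation $\theta\in[-\pi/2,\pi/2)$. We take $dx=\varpi(dr)\,d\theta/\pi$, where $\varpi$ is a compactly supported probability measure other than the Dirac mass at $0$. With $\zeta=re^{2i\theta}$, the \emph{hypercolumn model} is given by
\begin{equation}\label{eq:hyper}
b=(1,\re\zeta,\im\zeta),\qquad c=1,\qquad
j(x,x')=J_0+\sum_{k\ge1}\re\bigl(J_k\,\zeta_x^k\,\bar\zeta_{x'}^{\,k}\bigr).
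\end{equation}
Here $J_0\in\R\setminus\{0\}$, $J_k\in\mathbb C$, and the series converges in $L^2$ to a bounded kernel. The inputs represent luminance and a full-field grating. The kernel of \cite{APPS} is the case where $J_1$ is real and $J_k=0$ for $k\ge2$. When $\varpi$ is a Dirac mass, we obtain the ring model with any bounded convolution kernel of nonzero mean. For $k\ge1$,
\[
A\zeta^k=\lambda_k\zeta^k,\qquad \lambda_k=-1+\tfrac12\,\sigma'(v^*)\,J_k\int r^{2k}\,\varpi(dr).
\]
In the linearized system, the harmonic $\zeta^k$ is unobservable for $k\ge1$ and uncontrollable for $k\ge2$.

\subsection{The feedback problem}

A \emph{controller} is any causal map $y\mapsto u$ such that the closed loop has exactly one solution on each interval $[0,t]$, for all $V(0)$, $d$ and $\eta$. A \emph{full state controller} is defined in the same way, with measurement $V+\eta$ and $\eta(t)\in X$.

Fix an arbitrary $R>0$. We call the data \emph{$\nu$-admissible} if $\|V(0)\|\le R$ and if $d(t)$ and $\eta(t)$ have norm at most $\nu$ for all $t$. A controller \emph{achieves the accuracy $a$ at noise level $\nu$} if there is a time $T$ such that $\|V(t)\|\le a$ for all $t\ge T$ and all $\nu$-admissible data. The \emph{optimal accuracy} is
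\[
\cE(\nu)=\inf\{a>0:\ \text{some controller achieves the accuracy $a$ at noise level $\nu$}\}.
\]
The controller may depend on $R$ and $\nu$. The target is \emph{stabilizable from $y$} if $\cE(\nu)\to0$ as $\nu\to0$. Stabilizability from the full state is defined likewise.

Our controllers do more. We say that the target is \emph{stabilizable with exponent $\kappa$} if there are $C,\lambda,\nu_0>0$ such that, for each $\nu\in[0,\nu_0]$, some controller ensures
\begin{equation}\label{eq:goal}
\|V(t)\|+|u(t)|\le C\bigl(e^{-\lambda t}+\nu^{1/\kappa}\bigr),\qquad t\ge0,
\end{equation}
for all $\nu$-admissible data. For $\nu=0$, activity and stimulation then both tend to zero exponentially.

\section{Statement of the results}\label{sec:results}

\subsection{Stabilizability}

Let $\cA$ be the smallest closed subalgebra of $X$ that contains $b_0,\dots,b_m$ and satisfies $J\cA\subset\cA$. Writing $M_f$ for multiplication by $f$, let
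\[
\cN=\{e\in X:\ h(JM_{f_1}\cdots JM_{f_k}e)=0\ \text{ for all }k\ge0,\ f_1,\dots,f_k\in\cA\}.
\]
Neither space depends on $\sigma$. The criterion consists of the two conditions
\[
\text{(C)}\quad E\subset\cA,\qquad\qquad \text{(O)}\quad E\cap\cN=\{0\}.
\]

\begin{thm}\label{thm:criterion}
Consider \eqref{eq:field} under Assumption~\ref{ass}, with the rest state as target.
\begin{enumerate}[(i)]
\item If (C) and (O) hold, the rest state is stabilizable from $y$ with some integer exponent $\kappa$. The same controllers ensure \eqref{eq:goal} for all kernels in an $L^\infty$ neighborhood of $j$ that does not depend on $\nu$. For full state controllers, (C) alone suffices.
\item Suppose that the rest state is hyperbolic. If it is stabilizable from the full state, then (C) holds. If it is stabilizable from $y$, then (C) and (O) hold.
\end{enumerate}
\end{thm}

Let $J^*$ be the operator with kernel $j(x',x)$. For the mean potential, $J^*c=J^*1$ is the total weight of the synapses leaving a point.

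\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{thm:criterion}, the following hold.
\begin{enumerate}[(i)]
\item If $J^*c>0$ a.e., or $J^*c<0$ a.e., then (C) implies (O). A hyperbolic rest state is then stabilizable from $y$ if and only if it is stabilizable from the full state.
\item If $\cA$ is dense in $L^2(\Omega)$ and $J^*c\ne0$ a.e., then (C) and (O) hold.
\end{enumerate}
\end{Corollary}

Density holds if $\Omega$ is a Borel set in a Euclidean space on which finitely many elements of $\cA$ form an injective map, since polynomials in these elements are then dense in $L^2$. In particular, suppose that the polar map $x\mapsto r_xe^{2i\theta_x}$ of a cortical domain is bounded and injective. Then three stimuli and the mean potential stabilize the rest state for \emph{every} bounded kernel with $J^*1\ne0$ a.e., whatever the number of unstable modes.

\begin{remark}
On a finite network, $\cA$ consists of the functions that are constant on the classes given by color refinement, started from the coloring by $b$. See \cite{GR} for the corresponding notion for graphons. As an example, take two copies of a hypercolumn with an injective polar map, receiving the same stimulus. If the kernel is invariant under their exchange, so is every element of $\cA$, and an unstable mode of rivalry between the copies violates (C). If instead $J1$ takes different values at corresponding points, then $(b,J1)$ is injective and (C) holds.
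\end{remark}

\subsection{Optimal accuracy}

\begin{thm}\label{thm:sharp}
Consider the hypercolumn model \eqref{eq:hyper} under Assumption~\ref{ass}, and a hyperbolic uniform state $v^*$. Suppose that $\re\lambda_k>0$ for some $k\ge1$, and let $N$ be the largest such $k$. Set
\[
\kappa=2N\quad\text{if }v^*\ne0,\qquad\qquad \kappa=2N+1\quad\text{if }v^*=0 .
\]
\begin{enumerate}[(i)]
\item There is $C>0$ such that $\cE(\nu)\ge C^{-1}\nu^{1/\kappa}$ for all small $\nu$. This remains true if only measurement noise is allowed, that is, if $d=0$.
\item If $v^*\ne0$, suppose that $\sigma^{(n)}(v^*)\ne0$ for $1\le n\le N+1$. If $v^*=0$, suppose that $\sigma^{(n)}(0)\ne0$ for odd $n\le N+2$. Then the target is stabilizable from $y$ with exponent $\kappa$. Consequently, for some $C>0$ and all small $\nu$,
\[
C^{-1}\nu^{1/\kappa}\le\cE(\nu)\le C\nu^{1/\kappa}.
\]
\end{enumerate}
\end{thm}

Some comments are in order.
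\begin{itemize}
\item For a hyperbolic tangent of any gain, the condition in (ii) holds at $v^*=0$ and, for a given $N$, at all but finitely many $v^*$.
\item For the kernel of \cite{APPS} with an unstable first harmonic, the accuracy is of order $\nu^{1/2}$ at untuned states and $\nu^{1/3}$ at the intersection of the two singular sets. Each singularity costs one power.
\item The exponent is a sum of two orders. Away from rest, activity of size $a$ can correct the $N$-th harmonic only up to a size of order $a^N$, and it transmits that harmonic to the mean with a gain of order $a^N$. The product must exceed $\nu$. At rest, parity forces the first order to be odd and the second to be even.
\item We do not claim that the exponent in Theorem~\ref{thm:criterion} is optimal for a general kernel. Delays and nonuniform targets are not treated.
\end{itemize}

\section{Technical preliminaries}\label{sec:prelim}

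The operator $J$ is compact on $L^2$ and bounded from $L^2$ to $X$, so $J^2$ is compact on $X$. Hence the nonzero spectrum of $J$ consists of isolated eigenvalues of finite multiplicity. It follows that $\dim E<\infty$ and $JE=E$. Let $P$ be the spectral projection onto $E$ and let $Q=\Id-P$. By Runge's theorem, $P$ is a norm limit of real polynomials in $J$. It therefore preserves every closed $J$-invariant subspace, and commutes with every bounded operator that commutes with $J$.

The norm $\|e^{tA}Q\|$ decays exponentially. Set $\cG(t)=e^{tA}Q$ for $t\ge0$ and $\cG(t)=-e^{tA}P$ for $t<0$. In the hyperbolic case, $\|\cG(t)\|\le Me^{-\beta|t|}$ for some $M,\beta>0$. If moreover $\dot Z=AZ+f$, with $Z$ and $f$ bounded on $[T,\infty)$, then
\begin{equation}\label{eq:bounded}
Z(t)=e^{(t-T)A}QZ(T)+\int_T^\infty\cG(t-s)f(s)\,ds .
\end{equation}
The same formula holds in the quotient of $X$ by a closed $J$-invariant subspace.

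The next lemma provides the perturbations that we will hide from the controller.

\begin{Lemma}\label{lem:hidden}
Suppose that the target is hyperbolic. There is $a_*>0$ with the following property. Let $V$ be a solution with $d=0$ and $\|V(t)\|\le a_*$ for $t\ge T$. Let $\phi\in E$ with $\|\phi\|\le a_*$, and let $t_1>T$. Then there is a solution $V+e$ on $[0,t_1]$, with the same input and $d=0$, such that $Pe(t_1)=\phi$ and, on $[T,t_1]$,
\begin{gather}
e(t)=e^{(t-t_1)A}\phi+\int_T^{t_1}\cG(t-s)J\bigl(\mu(s)e(s)\bigr)\,ds,\qquad
\mu=\int_0^1\tilde g'(V+\vartheta e)\,d\vartheta,\label{eq:LP}\\
\|e(t)\|\le2M\|\phi\|\,e^{-\beta(t_1-t)/2}.\notag
\end{gather}
Moreover, $\sup_{[0,T]}\|e\|\to0$ as $t_1\to\infty$.
\end{Lemma}

\begin{proof}
Equip $C([T,t_1],X)$ with the norm $\sup_t e^{\beta(t_1-t)/2}\|e(t)\|$. The first term in \eqref{eq:LP} has norm at most $M\|\phi\|$, and convolution with $\cG$ has norm at most $4M/\beta$. On the ball of radius $2M\|\phi\|$, the map $e\mapsto\mu e=\tilde g(V+e)-\tilde g(V)$ has Lipschitz constant $O(a_*)$, because $\tilde g'(0)=0$. For small $a_*$, the right-hand side of \eqref{eq:LP} is thus a contraction of this ball. Its fixed point solves $\dot e=F(V+e)-F(V)$, with $Pe(t_1)=\phi$. Extend it backward to $[0,T]$ by this equation. The last claim follows from Gr\"onwall's lemma, since $e(T)\to0$.
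\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under (C), an element $e$ of $E\cap\cN$ belongs to $\cA$. Hence $0=h(JM_ee)=\langle J^*c,e^2\rangle$, and $e=0$ if $J^*c$ has a strict sign. With Theorem~\ref{thm:criterion}, this gives (i).

Suppose that $\cA$ is dense in $L^2$. Since $J:L^2\to X$ is continuous, $J(L^2)\subset\cA$, so $E=JE\subset\cA$. If $e\in\cN$, the bounded function $eJ^*c$ is orthogonal to $\cA$, hence zero. This gives (ii).
\end{proof}

\section{The controller}\label{sec:controller}

The controller repeats a cycle of three phases. A first pulse measures the unstable part of the state, a second pulse removes it, and a pause lets the stable part decay. Each pulse makes an excursion that may be much larger than the state to be measured, so it has to come back very accurately.

\begin{Definition}\label{def:pulse}
Let $p\ge1$ and $q\ge0$ be integers, let $\gamma>0$, and set $\Lambda=\|P\|+1$. The system has \emph{pulses of type $(p,q)$ and tolerance $\gamma$} if there are $\rho,a_0,C>0$ such that the following hold for each $a\in(0,a_0]$, with $\delta=\rho a^p$.
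\begin{enumerate}
\item[(P1)] For each $\phi\in E$ with $\|\phi\|\le\Lambda\delta$, there is an input $u_{a,\phi}$, bounded by $Ca$ and of duration at most $\gamma$, that steers the undisturbed system from $0$ to within $\gamma\delta$ of $\phi$.
\item[(P2)] There is an $E$-valued affine function $\hat\phi$ of finitely many samples of $y$, taken while $u_{a,0}$ is applied, such that
\[
\|\hat\phi-PV(0)\|\le\gamma\delta+C\nu a^{-q}
\]
whenever $\|V(0)\|\le\delta$ and $d,\eta$ are bounded by $\nu$.
\end{enumerate}
\end{Definition}

\begin{Proposition}\label{prop:cycle}
There is $\gamma\in(0,1/2]$, depending only on $J$ and $g$, such that pulses of type $(p,q)$ and tolerance $\gamma$ yield stabilizability with exponent $p+q$.
\end{Proposition}

\begin{proof}
\textit{Step 1. One cycle.}
Fix $T_*\ge1$ with $\|e^{T_*A}Q\|<1/4$. Reduce $a_0$ so that $a_0\le1$ and $\delta_0:=\rho a_0^p\le\gamma$. The cycle of scale $a$ applies $u_{a,0}$ and computes $\hat\phi$, then applies $u_{a,-\hat\phi}$, and finally applies $u=0$ for a time $T_*$. (If $\|\hat\phi\|>\Lambda\delta$, we replace $\hat\phi$ by $0$.)

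Suppose that $\|V(0)\|\le\delta$ and
\begin{equation}\label{eq:floor}
(1+C)\nu\le\gamma\rho a^{p+q}.
\end{equation}
Then $\nu\le\gamma\delta$ and $\|\hat\phi-PV(0)\|\le2\gamma\delta$, so $\|\hat\phi\|\le\Lambda\delta$. In the rest of this step, the implied constants depend only on $J$ and $g$.

By Gr\"onwall's lemma, the difference $e$ between a disturbed and an undisturbed solution with the same input satisfies $e(t)-e(0)=O(t(\|e(0)\|+\nu))$ for $t\le1$. By (P1), the state is therefore $V(0)+O(\gamma\delta)$ after the first pulse. After the second it is
\[
V(0)-\hat\phi+O(\gamma\delta)=QV(0)+O(\gamma\delta).
\]
After the pause it is $e^{T_*A}QV(0)+O(\gamma\delta+\delta^2+\nu)$, of norm at most $\delta/4+O(\gamma\delta)$. We fix $\gamma$ so that this is at most $\delta/2$.

\textit{Step 2. Iteration.}
Let $a_\nu$ give equality in \eqref{eq:floor}, and choose $\nu_0>0$ with $a_{\nu_0}\le a_0$. Run the $k$-th cycle at the scale $a^{(k)}=\max\{2^{-k/p}a_0,a_\nu\}$, $k\ge0$. If the first cycle starts in the ball of radius $\delta_0$, Step~1 applies to every cycle, by induction. During the $k$-th cycle, $\|V\|+|u|$ is at most a fixed multiple of $a^{(k)}$. Each cycle lasts between $T_*$ and $T_*+1$, and \eqref{eq:goal} follows.

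\textit{Step 3. Reaching the ball of radius $\delta_0$.}
We precede the cycles with an open-loop flicker. Let $\bar v=J_0\sigma(v^*)$, with $\bar v=0$ at rest. On $[0,T]$, with $\omega T\in2\pi\mathbb N$, set
\[
\xi(t)=\omega\sin(\omega t)+\bar v\,t/T,\qquad u=(\dot\xi+\xi,0,\dots,0).
\]
Then $W=V-\xi$ solves $\dot W=-W+Jg(W+\xi)+d$, so it is bounded independently of $\omega$. As $\omega\to\infty$, it follows that
\[
g(W+\xi)-\operatorname{sign}(\sin\omega t)+\sigma(v^*)\longrightarrow0\quad\text{in }L^1([0,T],X),
\]
uniformly over admissible data. The square wave tends weakly to zero, so variation of constants gives
\[
\|V(T)\|\le e^{-T}(R+|\bar v|)+\nu+o(1).
\]
Since $\nu\le\delta_0/2$, this is at most $\delta_0$ once $T$, and then $\omega$, are large. Neither depends on $\nu$.
\end{proof}

\begin{remark}\label{rem:robust}
At rest, apart from (P1) and (P2), this proof uses the true kernel only through a bound on its norm and the strict inequality $\|e^{T_*A}Q\|<1/4$. Suppose that the same pulses and estimators satisfy (P1) and (P2) for all kernels near $j$, with $E$ and $P$ kept fixed. Then the same controllers work for all kernels near $j$.
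\end{remark}

\section{The stabilizability criterion}\label{sec:criterion}

In this section $g=\sigma$, so that $F$ is odd.

\subsection{Brackets and observables}

Consider the letters $*,0,\dots,m$ and the vector fields $F_*=F$ and $F_i=b_i$. The letters $0,\dots,m$ are called control letters. We write $L_Y\varphi=D\varphi\,Y$ and $[Y,Z]=DZ\,Y-DY\,Z$. For a word $w=i_1\cdots i_k$, let $L_w=L_{F_{i_1}}\cdots L_{F_{i_k}}$. Let $\cL$ be the Lie algebra generated by the fields $F_i$, and let $\mathcal O\subset X^*$ be the span of the differentials $D(L_wh)(0)$, including $h$ for the empty word.

\begin{Lemma}\label{lem:lie}
Under (C), $E$ lies in the closure of $\cL(0)=\{Y(0):Y\in\cL\}$. Under (O), $P$ is a norm limit of finite sums $e\mapsto\sum_i\psi_i(e)\phi_i$ with $\psi_i\in\mathcal O$ and $\phi_i\in E$.
\end{Lemma}

\begin{proof}
Bracketing $n\ge2$ times with $b_0=1$ turns $F$ into the field $V\mapsto J\sigma^{(n)}(V)$. For each $\ell$, the $\ell$-jets at $0$ of the functions $\sigma^{(n)}$, $n\ge2$, span all $\ell$-jets. Otherwise a nontrivial relation $\sum_{i\le\ell}\alpha_i\sigma^{(n+i)}(0)=0$ would hold for all $n\ge2$. By analyticity, $\sigma$ would solve a linear differential equation with constant coefficients. Being bounded, it would be a trigonometric polynomial, which cannot be strictly increasing.

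Let $\cL'$ be the set of smooth fields that have, for every $\ell$, the same $\ell$-jet at $0$ as some element of $\cL$. This is a Lie algebra. By the above, it contains $Y_k(V)=J(V^k)$ for all $k\ge0$. Let $\mathcal R\subset\cL(0)$ be its space of constant fields, which contains the $b_i$. Bracketing $Y_k$ and $Y_{k+1}$ with $f_1,\dots,f_k\in\mathcal R$ shows that
\begin{equation}\label{eq:products}
J(f_1\cdots f_k)\in\mathcal R,\qquad \bigl(V\mapsto JM_{f_1\cdots f_k}V\bigr)\in\cL'.
\end{equation}
The algebra $\cA_0$ generated by $\mathcal R$ thus satisfies $J\cA_0\subset\mathcal R\subset\cA_0$, and its closure contains $\cA$. Under (C), we obtain $E=JE\subset J\cA\subset\overline{\mathcal R}$.

For $f_1,\dots,f_k\in\cA_0$, the functional $hJM_{f_1}\cdots JM_{f_k}$ is an iterated Lie derivative of $h$ along linear fields in $\cL'$, by \eqref{eq:products}. The differential at $0$ of such a derivative depends only on finite jets of the fields, so this functional belongs to $\mathcal O$. Let $\mathcal M\subset\overline{\mathcal O}$ be the closed span of these functionals. It contains those that define $\cN$. It is invariant under $\psi\mapsto\psi J$, hence under $\psi\mapsto\psi P$. Under (O), the restrictions of its elements to $E$ fill $E^*$. Given a basis $(\phi_i)$ of $E$, choose $\psi_i\in\mathcal M$ restricting to the dual basis. Then $Pe=\sum_i(\psi_iP)(e)\,\phi_i$, with $\psi_iP\in\overline{\mathcal O}$.
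\end{proof}

\subsection{Construction of the pulses}

We first build an input that is rich and has a symmetric endpoint, following \cite{Sus}. Let $\mathbb A$ be the free associative algebra on $X_*,X_0,\dots,X_m$, truncated above length $\ell$. Let $\mathfrak g\subset\mathbb A$ be the Lie algebra of these generators and $G=\exp\mathfrak g$. For a piecewise constant $u:[0,\bar t\,]\to[-1,1]^{m+1}$, the solution of
\[
\dot S=S\Bigl(X_*+\sum_iu_iX_i\Bigr),\qquad S(0)=1,
\]
is $S(t)=\sum_wS_w(t)X_w\in G$, where the $S_w$ are the iterated integrals of $(1,u)$. The endpoints $S(\bar t\,)$, over all $u$ and $\bar t$, form a semigroup $\cS$ under concatenation. The Lie rank condition holds on $G$, so $\cS$ has nonempty interior by Krener's theorem \cite{Kre}. The automorphism $\iota$ that fixes $X_*$ and negates the other generators preserves $\cS$.

\begin{Lemma}\label{lem:loop}
There is such an input $\bar u$ for which the functions $S_w$, $|w|\le\ell$, are linearly independent on $[0,\bar t\,]$, and whose endpoint is $e^Y\in\operatorname{int}\cS$ with $\iota Y=Y$.
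\end{Lemma}

\begin{proof}
The span of $G$ is an algebra containing $1$ and the generators, so it is $\mathbb A$. Linear forms are polynomial in exponential coordinates, so $\cS$, which has interior, also spans $\mathbb A$. As $S(\bar t\,)$ is invertible, so does $S(\bar t\,)\cS$. Hence, if the path $S([0,\bar t\,])$ spans a proper subspace, some prolongation of $u$ enlarges that subspace. After finitely many prolongations the $S_w$ are independent, and further prolongations preserve this.

One more prolongation puts the endpoint in $\operatorname{int}\cS$. Write it as $e^{Y+Z}$, with $\iota Y=Y$ and $\iota Z=-Z$. Following $u$ by $-u$ gives the endpoint $e^{Y+Z}e^{Y-Z}\in\operatorname{int}\cS$. By the Baker--Campbell--Hausdorff formula, its logarithm is $2Y$ plus an element of the ideal generated by $[Z,Y]$. The lowest degree in the $\iota$-odd part has therefore increased. After at most $\ell$ repetitions, this part is zero.
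\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(i)]
Let $\gamma$ be given by Proposition~\ref{prop:cycle}. Give the letter $*$ weight $1$ and each control letter weight $2$, and let $\wt$ denote the total weight of a word or bracket.

\textit{Step 1. Choice of the orders.}
Since $F$ is odd, a bracket with an even number of control letters is an odd field, and vanishes at $0$. Similarly, $L_wh$ is odd if $w$ has an even number of control letters, and even otherwise. In the latter case $D(L_wh)(0)=0$.

By Lemma~\ref{lem:lie}, we can thus find finitely many brackets $B_i$ with an odd number of control letters, words $w_i$ with an even number of them, forms $\alpha_i\in E^*$ and vectors $\phi_i\in E$, such that
\begin{equation}\label{eq:approx}
\Bigl\|\phi-\sum_i\alpha_i(\phi)B_i(0)\Bigr\|\le\frac{\gamma}{4\Lambda}\|\phi\|\quad(\phi\in E),\qquad
\Bigl\|P-\sum_i\phi_i\,D(L_{w_i}h)(0)\Bigr\|\le\frac\gamma4 .
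\end{equation}
Let $p\ge1$ bound the weights of the $B_i$ and let $q$ bound those of the $w_i$. Apply Lemma~\ref{lem:loop} with $\ell=p+q$.

For $u:[0,\bar t\,]\to[-1,1]^{m+1}$ and $0<a\le1$, feed the system with $t\mapsto au(t/a)$ and $d=0$. Let $\varphi$ be $h$ or the identity of $X$. Iterating the fundamental theorem of calculus $\ell+1$ times gives the Chen--Fliess expansion
\begin{equation}\label{eq:CF}
\varphi(V(at))=\sum_{|w|\le\ell}a^{\wt(w)}S_w(t)\,L_w\varphi(V(0))+O(a^{\ell+1}),
\end{equation}
uniformly in $u$, $t\le\bar t$ and $\|V(0)\|\le1$.

\textit{Step 2. Steering.}
For $\|\phi\|\le\Lambda\rho a^p$, set
\[
Z=\sum_i\alpha_i(\phi)\,a^{-\wt(B_i)}B_i\in\mathfrak g ,
\]
the $B_i$ being read as formal brackets. This element is $O(\rho)$, so we can fix $\rho\le1$ such that $e^Ye^Z$ always belongs to $\cS$. Choose an input $u$ with this endpoint, taking $u=\bar u$ when $\phi=0$. Its duration is the coefficient of $X_*$, which is still $\bar t$. Put $u_{a,\phi}(t)=au(t/a)$.

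Apply \eqref{eq:CF} with $\varphi=\Id$, $V(0)=0$ and $t=\bar t$. The sum is obtained by substituting $aL_F$ for $X_*$ and $a^2L_{b_i}$ for $X_i$ in $e^Ye^Z$. This substitution respects products, up to truncated words that contribute $O(a^{\ell+1})$. Since $\iota Y=Y$, it turns $Y$ into the derivative along a field that vanishes at $0$. Every product beginning with $Y$ thus gives zero at the origin. It turns $Z$ into the derivative along $\sum_i\alpha_i(\phi)B_i$. Therefore
\[
V(a\bar t\,)=\sum_i\alpha_i(\phi)B_i(0)+O(a^{2p}+a^{\ell+1}).
\]
The remainder is $O(a^{p+1})$. With \eqref{eq:approx}, this gives (P1) for small $a_0$.

\textit{Step 3. Estimation.}
Choose times $t_k$ such that the matrix $(S_w(t_k))$ associated with $\bar u$ is invertible. The disturbance and the noise change each sample $y(at_k)$ by $O(\nu)$. By \eqref{eq:CF}, a linear combination $\hat y_i$ of the samples therefore satisfies
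\[
\hat y_i=L_{w_i}h(V(0))+O\bigl(a^{-q}(a^{\ell+1}+\nu)\bigr).
\]
As $L_{w_i}h$ is odd, $L_{w_i}h(V(0))=D(L_{w_i}h)(0)V(0)+O(\delta^2)$. Hence $\hat\phi=\sum_i\hat y_i\phi_i$ satisfies
\[
\|\hat\phi-PV(0)\|\le\gamma\delta/4+O(a^{p+1}+\nu a^{-q}),
\]
which gives (P2) for small $a_0$. Proposition~\ref{prop:cycle} now applies.

Finally, perturb the kernel and keep the same pulses and estimators. The field $F$ is still odd, and the remainders are uniform. The finitely many terms in \eqref{eq:approx} depend continuously on $j$, so \eqref{eq:approx} persists with doubled right-hand sides. This is enough for (P1) and (P2), and Remark~\ref{rem:robust} applies. For a full state controller, we take $q=0$ and $\hat\phi=P(V(0)+\eta(0))$, and (O) is not used.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(ii)]
Suppose that a controller achieves an accuracy $a\le\min\{a_*,1\}$ from time $T$ on, at some noise level $\nu>0$. If one of the conditions fails, we bound $a$ from below, independently of $\nu$ and of the controller. Let $V$ be the closed-loop solution for $V(0)=0$, $d=0$ and $\eta=0$. By the Weierstrass theorem, $\cA$ is stable under composition with continuous functions. Hence $F(\cA)\subset\cA$, and $V(t)\in\cA$ for all $t$.

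\textit{Case 1. (C) fails.}
Take $\phi\in E\setminus\cA$ and solve the equation backward from $V(T)+\varepsilon\phi$, with the input of $V$. For small $\varepsilon>0$, the solution $\tilde V$ starts in the ball of radius $R$, and an admissible noise cancels its difference with $V$ in the measurement on $[0,T]$. This is true even if the full state is measured. So $\tilde V$ is a closed-loop solution on $[0,T]$. Continue it in closed loop with zero noise. Then $\|\tilde V(t)\|\le a$ for $t\ge T$.

Let $Z(t)$ be the class of $\tilde V(t)$ in $X/\cA$. For $t\ge T$, choose $f\in\cA$ with $\|\tilde V(t)-f\|\le2\|Z(t)\|\le2a$. We have $J\tilde g(f)\in\cA$, $b\cdot u\in\cA$ and $\tilde g(\tilde V)-\tilde g(f)=O(a\|Z\|)$. Whatever the input, it follows that
\[
\dot Z=AZ+O(a\|Z\|).
\]
Since $QZ(T)=0$, formula \eqref{eq:bounded} gives $\sup_{t\ge T}\|Z\|\le Ca\sup_{t\ge T}\|Z\|$. As $Z(T)\ne0$, we get $a\ge1/C$.

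\textit{Case 2. (C) holds, (O) fails, and the controller reads $y$.}
The closed subspace $\cA\cap\cN$ is invariant under $JM_f$ for every $f\in\cA$, hence also under $A$ and $P$. Apply Lemma~\ref{lem:hidden} with $\phi\in E\cap\cN$ of norm $a_*$. We have $\mu\in\cA$ whenever $V,e\in\cA$. So the iteration for \eqref{eq:LP}, started from zero, stays in $\cA\cap\cN$, and so does the backward extension. In particular $h(e)=0$ on $[0,t_1]$. For large $t_1$, the function $V+e$ is therefore a closed-loop solution with admissible data. Hence $a_*=\|Pe(t_1)\|\le2\|P\|a$.
\end{proof}

\section{Optimal accuracy in the hypercolumn model}\label{sec:accuracy}

Let $\Pi_k\subset X$ be the space of polynomials of degree at most $k$ in $b_1,b_2$. Since $b_0=1$, polarization gives
\begin{equation}\label{eq:span}
\Pi_n=\operatorname{span}\{(b\cdot\xi)^n:\ \xi\in\R^3\}.
\end{equation}
Let $\pi_k$ be the $L^2$-orthogonal projection onto $H_k=\Pi_k\ominus\Pi_{k-1}$, with $H_0=\Pi_0$. Set $\pi_{\le k}=\pi_0+\dots+\pi_k$ and $\pi_{\ge k}=\Id-\pi_{\le k-1}$. These operators are bounded on $X$. Comparing angular frequencies shows that $\re\zeta^k$ and $\im\zeta^k$ lie in $H_k$. Hence $J$, $J^*$ and $P$ commute with every $\pi_k$. Moreover,
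\[
E\subset J\Pi_N,\qquad P=P\pi_{\le N},\qquad E\cap H_N\ne\{0\}.
\]

For $k\ge0$, we define two orders as follows.
\begin{itemize}
\item If $v^*\ne0$, then $p_k=\max\{k,1\}$ and $q_k=k$.
\item If $v^*=0$, then $p_k$ is the least odd integer $\ge k$ and $q_k$ is the least even integer $\ge k$.
\end{itemize}
Set $q_k=0$ for $k<0$. With $p=p_N$ and $q=q_N$, we have $p+q=\kappa$ in both cases.

\subsection{The lower bound}

A trajectory can remain small only if its higher harmonics are much smaller still.

\begin{Lemma}\label{lem:box}
For each $k$ there are a constant $C_k$ and times $T_k(a)$, $0<a\le1$, with the following property. Any solution with $d=0$, with any input, that satisfies $\|V(t)\|\le a$ for $t\ge T$ also satisfies
\[
\|\pi_{\ge i}V(t)\|\le C_k\,a^{p_i}\qquad\text{for all } i\le k,\ t\ge T+T_k(a).
\]
\end{Lemma}

\begin{proof}
This is clear for $k\le1$. Let $k\ge2$ and assume it for $k-1$. For $t\ge t_0:=T+T_{k-1}(a)$, write
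\[
V=\pi_0V+\dots+\pi_{k-2}V+\pi_{\ge k-1}V .
\]
The summand of index $i$ is $O(a^{p_i})$. Insert this in the Taylor expansion of $\tilde g(V)$ with remainder $O(a^{p_k})$. Each monomial has at least two factors, and an odd number of factors if $v^*=0$. It is $O(a^n)$, where $n$ is the sum of the orders $p_i$ of its factors.

If $n\le k-1$, the monomial cannot contain the last summand, and it lies in $\Pi_{k-1}$. If $n\ge k$, then $n\ge p_k$, because $n$ is odd when $v^*=0$. Hence $\pi_{\ge k}\tilde g(V)=O(a^{p_k})$.

Since $\pi_{\ge k}(b\cdot u)=0$, the bounded function $Z=\pi_{\ge k}V$ solves $\dot Z=AZ+O(a^{p_k})$. By \eqref{eq:bounded}, $\|Z(t)\|\le Cae^{-\beta(t-t_0)}+Ca^{p_k}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let a controller achieve the accuracy $a\le1$ at a noise level $\nu>0$, for data with $d=0$. The constants below depend only on the model. By Lemma~\ref{lem:box}, there is a time $T$ after which every such closed-loop solution satisfies $\|V\|\le a$ and $\|\pi_{\ge i}V\|\le C_Na^{p_i}$ for $i\le N$. In particular,
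\begin{equation}\label{eq:thin}
\|\pi_NV(t)\|\le C_*a^p,\qquad t\ge T .
\end{equation}
Let $V$ be the closed-loop solution with zero data. Take $\phi\in E\cap H_N$ with $\|\phi\|=3\|P\|C_*a^p$. If $a$ is below a fixed constant $a_{**}>0$, Lemma~\ref{lem:hidden} provides a perturbation $e$, which is $O(a^p)$ on $[T,t_1]$. We show that its mean is much smaller.

On $[T,t_1]$ we have $V+\vartheta e=\sum_{i<N}\pi_iV+O(a^p)$. Expand $\tilde g'$ in the definition of $\mu$. A monomial containing the term $O(a^p)$ is $O(a^q)$. Indeed $p=q$ if $v^*\ne0$, while for $v^*=0$ the monomial has at least two factors and $p+1\ge q$. Grouping the other monomials by their order gives
\[
\mu=\sum_{1\le n<q}\mu_n+O(a^q),\qquad \mu_n(t)\in\Pi_n,\qquad \|\mu_n(t)\|\le Ca^n ,
\]
where only even $n$ occur if $v^*=0$.

Let $\varepsilon_k=\sup_{[T,t_1]}\|\pi_{\le k}e\|$. Since $\mu_n\Pi_k\subset\Pi_{k+n}$, we have $\pi_{\le k}(\mu_ne)=\pi_{\le k}(\mu_n\pi_{\le k+n}e)$. For $k<N$ we also have $\pi_{\le k}\phi=0$. Projecting \eqref{eq:LP} thus gives
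\[
\varepsilon_k\le C\sum_na^n\varepsilon_{k+n}+Ca^{p+q},\qquad k<N,
\]
with the same range of $n$. For these $n$, $n+q_{N-k-n}\ge q_{N-k}$. Starting from $\varepsilon_k\le Ca^p$ for $N\le k\le N+q$, downward induction yields $\varepsilon_k\le Ca^{p+q_{N-k}}$. For $k=0$ this reads
\[
|h(e(t))|\le C^*a^{\kappa},\qquad T\le t\le t_1,
\]
with $C^*$ independent of $t_1$.

Suppose that $C^*a^\kappa\le\nu$. For large $t_1$ we then have $\|e(0)\|\le R$ and $|h(e)|\le\nu$ on all of $[0,t_1]$. Take the noise $\eta=-h(e)$ on $[0,t_1]$ and $\eta=0$ afterwards. On $[0,t_1]$, the function $V+e$ produces the same measurement as $V$, so it is the closed-loop solution starting from $e(0)$. Both solutions satisfy \eqref{eq:thin}, whence
\[
\|\phi\|=\|P\pi_Ne(t_1)\|\le2\|P\|C_*a^p .
\]
This contradicts the choice of $\phi$. Therefore $a\ge\min\{1,a_{**},(\nu/C^*)^{1/\kappa}\}$.
\end{proof}

\subsection{Pulses of optimal type}

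\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
We construct pulses of type $(p,q)$, with the tolerance $\gamma$ of Proposition~\ref{prop:cycle}. Write $g_n=g^{(n)}(0)/n!$. By hypothesis, $g_{p_k}\ne0$ for $k\le p$ and $g_{q_k+1}\ne0$ for $k\le q$.

A \emph{loop} is a function $\xi\in C^1([0,1],\R^3)$ vanishing at both ends. On $[0,\tau]$ we apply the input
\[
u(t)=a\,(\tau^{-1}\xi'+\xi)(t/\tau).
\]
In the time $s=t/\tau$, the undisturbed solution starting from $0$ is $\bar V=a\,b\cdot\xi+\tau W$, where
\begin{equation}\label{eq:W}
W'=-\tau W+Jg(a\,b\cdot\xi+\tau W),\qquad W(0)=0 .
\end{equation}
The function $W$ depends smoothly on $(a,\tau,\xi)$, including at $a=0$ and $\tau=0$. By induction on $n$, its Taylor coefficient of $a^n$ lies in $J\Pi_n$. This coefficient vanishes for $n=0$, and for all even $n$ if $v^*=0$. Hence $\pi_{\ge p+1}W(1)=O(a^{p+1})$, and
\[
\Theta(a,\tau,\xi)=\sum_{k\le p}a^{-p_k}\pi_kW(1)
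\]
extends smoothly to $a=0$. It takes values in $J\Pi_p$, since $W$ takes values in the range of $J$. By \eqref{eq:W},
\[
\Theta(0,0,\xi)=\int_0^1\Gamma(\xi(s))\,ds,\qquad
\Gamma(\xi)=\sum_{k\le p}g_{p_k}\,J\pi_k\bigl((b\cdot\xi)^{p_k}\bigr).
\]
Separating the homogeneous parts of the polynomial map $\Gamma$ and using \eqref{eq:span}, we see that its values span $J\Pi_p$.

\textit{Step 1. The reference loop.}
Take a loop, constant near its ends, on which no nonzero polynomial of degree at most $p+q$ vanishes identically. It suffices that it pass through a large finite grid. Let $\bar\xi$ be the concatenation, with equal durations, of its images under the following finite group.

If $v^*=0$, the group is $\{\pm\Id\}$, and $\Gamma$ is odd. If $v^*\ne0$, it is generated by $\xi_0\mapsto-\xi_0$ and by the rotation of $(\xi_1,\xi_2)$ through $2\pi/(N+1)$. In that case the term $k=0$ of $\Gamma$ is a multiple of $\xi_0$. For $1\le k\le N$, the $k$-th term is a real-linear function of $(\xi_1+i\xi_2)^k$, because $J\pi_k$ sees only the $k$-th angular harmonic.

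In both cases $\Gamma$ averages to zero over the group, so $\Theta(0,0,\bar\xi)=0$.

\textit{Step 2. Steering.}
The derivative $\partial_\xi\Theta(0,0,\bar\xi)$ maps onto $J\Pi_p$. Indeed, if a linear form $\psi$ annihilates its range, then $\psi\,D\Gamma(\bar\xi(s))=0$ for all $s$. So $\psi\Gamma(\bar\xi(s))=\psi\Gamma(0)=0$ for all $s$. By the choice of the loop, $\psi\Gamma\equiv0$, and hence $\psi=0$.

The implicit function theorem now gives loops $\xi(a,\tau,v)$, smooth in small $(a,\tau,v)\in\R^2\times J\Pi_p$, such that
\[
\Theta(a,\tau,\xi(a,\tau,v))=v,\qquad \xi(0,0,0)=\bar\xi .
\]
For $\phi\in E$ with $\|\phi\|\le\Lambda\rho a^p$, set $v=\tau^{-1}\sum_{k\le N}a^{-p_k}\pi_k\phi$, which is $O(\rho/\tau)$. When $\rho/\tau$ is small, this defines an input $u_{a,\phi}$ that steers $0$ to
\begin{equation}\label{eq:kick}
\tau W(1)=\phi+O(a^{p+1}).
\end{equation}

\textit{Step 3. The linearized measurement.}
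The derivative $U(s)$ of the flow along $\bar V$ solves
\[
U'=\tau\bigl(-U+JM_{g'(\bar V)}U\bigr),\qquad U(0)=\Id .
\]
Regard $\xi$ again as an independent parameter. The coefficient of $a^n$ in $g'(\bar V)$ lies in $\Pi_n$, and $J^*$ preserves each $\Pi_k$. By variation of constants and transposition, the coefficient of $a^n$ in the functional $hU(s)$ is therefore $\langle f,\cdot\rangle$ for some $f\in\Pi_n$. It vanishes for odd $n$ if $v^*=0$. Consequently,
\begin{equation}\label{eq:tail}
\|hU(s)\pi_{\ge q+1}\|=O(a^{q+1}),
\end{equation}
and $hU(s)\pi_k$ is divisible by $a^{q_k}$. For $k\ge1$ it is divisible by $\tau a^{q_k}$, since $U=\Id$ at $\tau=0$ and $h\pi_k=0$.

Set $\Delta=\pi_0+\tau^{-1}\sum_{k=1}^qa^{-q_k}\pi_k$, and recall that $hJ=J_0h$. As $(a,\tau,\xi)\to(0,0,\bar\xi)$, we get for each $e\in\Pi_q$
\begin{equation}\label{eq:limit}
h(U(s)\Delta e)\longrightarrow h(e)+J_0\sum_{k=1}^q(q_k+1)\,g_{q_k+1}\int_0^s\bigl\langle(b\cdot\bar\xi(s'))^{q_k},\pi_ke\bigr\rangle\,ds' .
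\end{equation}
Suppose that this limit vanishes for all $s$. Taking $s=0$ gives $\pi_0e=0$. Differentiating gives a polynomial of degree at most $q$ that vanishes on $\bar\xi$, hence everywhere. By \eqref{eq:span}, its homogeneous part of degree $n$ shows that $\sum_{k\ge1,\,q_k=n}\pi_ke$ is orthogonal to $\Pi_n$. This sum belongs to $\Pi_n$, so it is zero. Thus $e=0$.

We can therefore choose finitely many times $s_i$ at which the values of the limit \eqref{eq:limit} determine $e\in\Pi_q$. For $\xi=\xi(a,\tau,0)$ and all small $a,\tau>0$, the map $e\mapsto(h(U(s_i)\Delta e))_i$ on $\Pi_q$ then has a uniformly bounded left inverse. Fix such a $\tau\le\gamma$. The map $e\mapsto(h(U(s_i)e))_i$ on $\Pi_q$ has a left inverse $K_a$ of norm $O(a^{-q})$.

\textit{Step 4. Estimation.}
Under the input $u_{a,0}$, define
\[
\hat\phi=PK_a\bigl(y(\tau s_i)-h(\bar V(s_i))\bigr)_i .
\]
Let $\rho\le1$ and $\|V(0)\|\le\delta=\rho a^p$. The undisturbed solution differs from $\bar V+UV(0)$ by $O(\delta^2)$. If $v^*=0$, this improves to $O(a\delta^2)$, because $g''(0)=0$ and both solutions are $O(a)$. In either case the difference is $O(\rho a^q\delta)$, since $p=q$ in the first case and $p+1\ge q$ in the second. Together with \eqref{eq:tail}, this gives
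\[
y(\tau s_i)-h(\bar V(s_i))=h\bigl(U(s_i)\pi_{\le q}V(0)\bigr)+O\bigl((a+\rho)a^q\delta+\nu\bigr).
\]
Since $P\pi_{\le q}=P$, we obtain
\[
\|\hat\phi-PV(0)\|\le C(a+\rho)\delta+C\nu a^{-q},
\]
with $C$ independent of $\rho$ and $a$. Choose first $\rho$, and then $a_0$, small enough. This inequality gives (P2), and \eqref{eq:kick} gives (P1). Proposition~\ref{prop:cycle} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AS} A. Agrachev and A. Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.
\bibitem{Am} S. Amari. Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biol. Cybern.} 27 (1977), 77--87.
\bibitem{And} V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres. Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback. arXiv:2401.07587, 2024.
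\bibitem{APPS} A. M. Annabi, J.-B. Pomet, D. Prandi and L. Sacchelli. Activity estimation via distributed measurements in an orientation sensitive neural fields model of the visual cortex. arXiv:2403.01906, 2024.
\bibitem{APPS2} A. M. Annabi, J.-B. Pomet, D. Prandi and L. Sacchelli. Controlled excitation for identification of nonlinear systems with saturated outputs. arXiv:2611.09188, 2026.
\bibitem{Ben} R. Ben-Yishai, R. Lev Bar-Or and H. Sompolinsky. Theory of orientation tuning in visual cortex. \emph{Proc. Natl. Acad. Sci. USA} 92 (1995), 3844--3848.
\bibitem{Blu} B. Blumenfeld, D. Bibitchkov and M. Tsodyks. Neural network model of the primary visual cortex: from functional architecture to lateral connectivity and back. \emph{J. Comput. Neurosci.} 20 (2006), 219--241.
\bibitem{BR} C. Bombach and M. Ragni. Stabilizability of neural fields from thick subsets. arXiv:2607.26883, 2026.
\bibitem{BCA} L. Brivadis, A. Chaillet and J. Auriol. Adaptive observer and control of spatiotemporal delayed neural fields. \emph{Systems Control Lett.} 186 (2024), 105777.
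\bibitem{BGSS} L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres. New perspectives on output feedback stabilization at an unobservable target. \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 102.
\bibitem{BL} R. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automat. Control} 45 (2000), 1279--1289.
\bibitem{Bru} P. Brunovsk\'y. Local controllability of odd systems. \emph{Banach Center Publ.} 1 (1976), 39--45.
\bibitem{Cha} A. Chaillet, G. Detorakis, S. Palfi and S. Senova. Robust stabilization of delayed neural fields with partial measurement and actuation. \emph{Automatica} 83 (2017), 262--274.
\bibitem{Com} P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon. Adding virtual measurements by signal injection. arXiv:1510.00338, 2015.
\bibitem{Cor} J.-M. Coron. On the stabilization of controllable and observable systems by an output feedback law. \emph{Math. Control Signals Systems} 7 (1994), 187--216.
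\bibitem{CorB} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{Det} G. Detorakis, A. Chaillet, S. Palfi and S. Senova. Closed-loop stimulation of a delayed neural fields model of parkinsonian STN-GPe network: a theoretical and computational study. \emph{Front. Neurosci.} 9 (2015), 237.
\bibitem{GR} J. Greb\'ik and I. Rocha. Fractional isomorphism of graphons. \emph{Combinatorica} 42 (2022), 365--404.
\bibitem{Kre} A. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12 (1974), 43--52.
\bibitem{ST} H. Shim and A. Teel. Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. \emph{Automatica} 39 (2003), 441--454.
\bibitem{Sus} H. Sussmann. A general theorem on local controllability. \emph{SIAM J. Control Optim.} 25 (1987), 158--194.
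\bibitem{TC} C. Tamekue and S. Ching. Control of neural field equations with step-function inputs. arXiv:2510.22022, 2025.
\bibitem{WC} H. Wilson and J. Cowan. A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue. \emph{Kybernetik} 13 (1973), 55--80.
\bibitem{ZS} G. Zames and N. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control} 21 (1976), 660--667.
\end{thebibliography}

\end{document}
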